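\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RB{\mathbb R}
\def\FB{\mathbb F}
\def\GB{\mathbb G}
\def\FC{\mathcal F}
\def\AC{\mathcal A}
\def\LC{\mathcal L}
\def\OC{\mathcal O}
\def\e{\varepsilon}
\def\one{\mathbf 1}

\begin{document}

\title{Equilibrium selection by private noise in a singular mean-field capacity game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the capacity game of Hu, \O ksendal and Sulem, with constant demand coefficients, nonnegative demand growth, and a common rental cost of capacity below the sales price. Under full information, every division of the equilibrium investment among the firms is an open-loop Nash equilibrium. Suppose instead that each firm sees only the demand shock plus a private Brownian error, the errors having a nonsingular covariance matrix $\e^2\Sigma$. We prove that the equilibrium is then unique, up to the division of the investment made at time zero. For independent errors, a firm's share of the later investment converges as $\e\to0$ to its share of the total precision. More generally, the shares converge to the weights proportional to $\Sigma^{-1}\one$ whenever these are nonnegative. This is exactly the case in which pooling the signals would raise the potential of the game by only $o(\e^2)$.
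\end{abstract}

\section{Introduction}

Several firms serve a market with uncertain demand. They all benefit from the total installed capacity, each pays for its own part, and capacity cannot be removed once it is built. When demand rises, somebody should invest. Who will it be?

If the firms have the same costs and the same information, Nash equilibrium gives no answer. Hu, \O ksendal and Sulem (2014) \cite{HOS} end their paper with a game of this kind, and observe that only the sum of the singular controls is determined. Their general framework allows \emph{asymmetric information}, but this example does not use it. We put the two together and ask which divisions of the investment survive when each firm observes the market with a small private error.

We treat $n$ firms on a finite horizon, under the assumptions on demand and cost in Section 2.1. Each firm observes the Brownian motion that drives the demand, plus a Brownian error of size $\e$. For a nonsingular error covariance, we show that the equilibrium is unique apart from the division of the initial investment (Theorem \ref{unique}). If the errors are independent with variance rates $\e^2s_i^2$, then in the limit $\e\to0$ firm $i$ makes the fraction
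\[
\theta_i=\frac{s_i^{-2}}{s_1^{-2}+\dots+s_n^{-2}}
\]
of all investment after time zero (Theorem \ref{select}). The fraction does not depend on time, on the path of the demand, on the price or on the cost. For correlated errors the same holds with the minimum variance weights, provided that they are nonnegative. Their nonnegativity is necessary and sufficient for the equilibrium to match pooled information to second order (Theorem \ref{pool}).

The closest work on singular control games is that of Ferrari, Riedel and Steg (2017) \cite{FRS}. For a symmetric public good game with common information, they prove uniqueness of the aggregate contribution and of private consumption. Kwon (2019) \cite{Kw} studies Markov perfect equilibria of a related game with an observed state. Selection by small private noise is the idea of \emph{global games}, due to Carlsson and van Damme (1993) \cite{CvD}. See \cite{FMP} for static games with strategic complementarities and \cite{HS} for finite games with substitutes. Noise in the actions is used in \cite{CG}, and common noise is used for a mean-field game in \cite{DF}. In potential games, results such as those of \cite{CG,FMP} pick out the maximizer of the potential. In our game \emph{every} equilibrium maximizes the potential, and the selection is decided at order $\e^2$. We know of no earlier result on selection by private noise in a singular control game.

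The reduction of a Bayesian potential game to a team problem is classical; see Radner (1962) \cite{R} and Ui (2009) \cite{U}. The weights $\theta_i$ are those used by Bates and Granger (1969) \cite{BG} to combine forecasts. What has to be proved is that these linear weights govern a problem whose payoff has a kink, whose controls are monotone, and whose solution is a running maximum over a free boundary. We show that investing at slightly wrong times costs $o(\e^2)$, and that investing slightly wrong amounts has a cost of order $\e^2$ which obeys a Cram\'er--Rao bound on Wiener space. The case of equality in this bound determines the shares.

The plan is as follows. Section 2 contains two motivating examples. In Section 3 we introduce the private signals and prove existence and uniqueness. In Section 4 we solve the full information game and estimate its free boundary. In Section 5 we compute the loss caused by a small noise. In Section 6 we apply this to the value of pooling and to the selection problem.

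\section{Two motivating examples}

\subsection{A capacity game with many equilibria}

Let $B$ be a standard Brownian motion and $T<\infty$. As in \cite[Section 2.3]{HOS}, the demand solves the mean-field equation
\[
dX_t=b\,E[X_t]\,dt+\sigma X_t\,dB_t,\qquad X_0=x>0 .
\]
There are $n\ge2$ firms. Firm $i$ chooses a nondecreasing capacity $\xi_i$ and receives
\begin{equation}\label{J}
J_i=E\int_0^T\big[\pi(t)\min(X_t,\xi(t))-r(t)\xi_i(t)\big]dt,\qquad \xi=\xi_1+\dots+\xi_n .
\end{equation}
This is the functional of \cite{HOS} with singular cost coefficients $h_i(t)=-\int_t^Tr(s)ds$. \emph{Throughout the paper, $b\ge0$ and $\sigma>0$ are constants, and $\pi,r$ are deterministic Lipschitz functions with $0<r<\pi$ on $[0,T]$.} Discounting can be included in $\pi$ and $r$.

We shall see in Theorem \ref{full} that there is a nondecreasing process $F$ such that the full information equilibria are exactly the profiles with sum $F$. In particular, $d\xi_i=a_i(t)\,dF$ is an equilibrium for all progressively measurable $a_i\ge0$ with $\sum a_i=1$.

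It will be useful to regard the demand as a function of a continuous path $\omega$ with $\omega_0=0$. We have $X=X(B)$, where
\[
X_t(\omega)=xe^{\sigma\omega_t-\sigma^2t/2}+bx\int_0^te^{bs+\sigma(\omega_t-\omega_s)-\sigma^2(t-s)/2}ds .
\]
The logarithm $Z=\log X$ satisfies
\begin{gather}
Z_t(\omega)=\log x+\sigma\omega_t-\tfrac12\sigma^2t+\int_0^tbx\,e^{bs-Z_s(\omega)}ds,\label{Z}\\
|Z_t(\omega)-Z_t(\omega')|\le2\sigma|\omega-\omega'|_\infty .\label{Zlip}
\end{gather}

\subsection{A one-period Gaussian team}

Let $\Sigma$ be a positive definite $n\times n$ matrix, let $\one=(1,\dots,1)^\top$, and put
\begin{equation}\label{theta}
\kappa=(\one^\top\Sigma^{-1}\one)^{-1},\qquad\theta=\kappa\,\Sigma^{-1}\one .
\end{equation}
Thus $\sum\theta_i=1$ and $\theta^\top\Sigma\theta=\kappa$. The following is a simple case of Radner's quadratic team \cite{R}. Let $S\sim N(0,1)$ and $W\sim N(0,\Sigma)$ be independent. Player $i$ sees $Y_i=S+\e W_i$ and chooses $a_i(Y_i)$, and all players minimize $E(S-\sum a_i)^2$. For $\e=0$ any division of $S$ is optimal. For $\e>0$ we have
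\[
E[S\mid Y_1,\dots,Y_n]=\frac{\sum\theta_iY_i}{1+\kappa\e^2},
\]
and so $a_i=\theta_iY_i/(1+\kappa\e^2)$ up to additive constants.

This works because the best pooled decision is a sum of functions of the separate signals. No such formula is available for the game \eqref{J}, where in addition each summand has to be nondecreasing in time.

\section{The game with private signals}

\subsection{Formulation}

Let $W=(W_1,\dots,W_n)$ be a Brownian motion independent of $B$, with positive definite covariance matrix $\Sigma$. Let $\FB=\{\FC_t\}$ be the filtration of $(B,W)$. All filtrations are augmented. For $0<\e\le1$, firm $i$ observes
\[
Y_i=B+\e W_i
\]
and nothing else. In particular the controls are open-loop. We write $\GB^i$ for the filtration of $Y_i$, and $\bar\GB$ for the \emph{pooled} filtration generated by all the signals. With $\theta$ as in \eqref{theta}, put
\[
\bar W=\sum\theta_iW_i,\qquad\bar Y=\sum\theta_iY_i=B+\e\bar W .
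\]

The norm $\|\cdot\|_q$ and the words ``almost everywhere'' refer to $dt\otimes P$. For a subfiltration $\GB$ of $\FB$, let $\AC(\GB)$ be the set of nonnegative, nondecreasing, right-continuous, $\GB$-adapted processes $\xi$ on $[0,T)$ with $\|\xi\|_1<\infty$. We set $\xi(0-)=0$, and integrals against $d\xi$ include the atom at $0$. A \emph{Nash equilibrium} is a profile in which each $\xi_i$ maximizes $J_i$ over $\AC(\GB^i)$, given the other controls. The letters $c,C$ denote positive constants which do not depend on $\e$ and may change from line to line.

\subsection{The potential and two estimates}

Define
\[
\Psi(\xi)=E\int_0^T\big[\pi\min(X,\xi)-r\xi\big]dt .
\]

\begin{lemma}\label{pot}
For arbitrary subfiltrations $\GB^i$ of $\FB$, a profile is a Nash equilibrium if and only if its sum maximizes $\Psi$ over $\AC(\GB^1)+\dots+\AC(\GB^n)$.
\end{lemma}

\begin{proof}
The difference $J_i-\Psi(\xi)$ does not depend on $\xi_i$, so a maximizer is an equilibrium. For the converse, the occupation formula for the semimartingale $X-\xi$ shows that $X\ne\xi$ almost everywhere. Hence the derivative of $\Psi$ at $\xi$ in a direction $\zeta$ is
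\begin{equation}\label{der}
E\int_0^T(\pi1_{\{X>\xi\}}-r)\,\zeta\,dt ,
\end{equation}
which is linear in $\zeta$. At an equilibrium it is nonpositive for $\zeta=\xi_i'-\xi_i$ whenever $\xi_i'\in\AC(\GB^i)$. Sum over $i$ and use the concavity of $\Psi$.
\end{proof}

Let $\GB$ be one of $\GB^1,\dots,\GB^n,\bar\GB$. Linear regression gives $B=\hat B+\check B$, where $\hat B$ is a linear combination of the signals generating $\GB$ and $\check B$ is independent of these signals. Both are Brownian motions with variance rates in $(0,1)$. Choose $c_0$ with $P(2\sigma|B|_\infty>c_0)<\min(r/\pi)$, and put $V=e^{c_0}X(\hat B)$. By \eqref{Zlip}, every moment of $|V|_\infty$ is bounded uniformly in $\e$.

\begin{lemma}\label{cap}
Let $\xi\in\AC(\GB)$, $\zeta\in\AC(\FB)$ and $s\in[0,T)$. Let $\tilde\xi=\xi$ on $[0,s)$, and
\[
\tilde\xi(t)=\xi(t)\wedge\Big(\xi(s-)\vee\max_{[s,t]}V\Big),\qquad t\ge s .
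\]
Then $\tilde\xi\in\AC(\GB)$, and $\Psi(\tilde\xi+\zeta)>\Psi(\xi+\zeta)$ unless $\tilde\xi=\xi$.
\end{lemma}

\begin{proof}
Admissibility is clear. Where $\tilde\xi<\xi$ we have $\tilde\xi\ge V$. So the gain is at least
\[
E\int_s^T(\xi-\tilde\xi)(r-\pi1_{\{X>V\}})\,dt .
\]
By \eqref{Zlip}, the conditional probability of $\{X_t>V_t\}$ given the signals is at most $P(2\sigma|\check B|_\infty>c_0)$, which is less than $\min(r/\pi)$.
\end{proof}

The next lemma says that functions of different signals cannot cancel too well. Its proof uses the subadditivity of Gaussian rotation sensitivity from \cite{KKO}.

\begin{lemma}\label{rigid}
If $G_j=G_j(Y_j)$ are integrable, $j=1,\dots,n$, then for every $i$
\[
E|G_i-EG_i|\le\frac C\e\,E\Big|\sum_jG_j\Big| .
\]
\end{lemma}

\begin{proof}
Let $\tilde Y_i$ be a conditionally independent copy of $Y_i$ given the other signals. Then
\[
E|G_i(Y_i)-G_i(\tilde Y_i)|\le2E\Big|\sum_jG_j\Big| .
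\]
The conditional variance rate of $Y_i$ given the other signals is at least its conditional variance rate given $B$ and $(W_j)_{j\ne i}$, which is $\e^2/(\Sigma^{-1})_{ii}$. So $(Y_i,\tilde Y_i)$ is a two-dimensional Brownian motion with correlation $\cos\alpha\ge0$, where $\alpha\ge c\e$.

Let $\mathbf Y$ be a vector of three independent copies of $Y_i$. For unit vectors $e,e'\in\RB^3$ at angle $\alpha$, the pair $(e\cdot\mathbf Y,e'\cdot\mathbf Y)$ has the law of $(Y_i,\tilde Y_i)$. Choose an integer $k\le C/\e$ such that $k\alpha$ lies between $45^\circ$ and $135^\circ$. Since $\cos^2(k\alpha)\le\frac12$, there is a unit vector at angle $k\alpha$ from each of two given orthogonal unit vectors. These two can therefore be joined by $2k$ steps of angle $\alpha$. Orthogonal vectors give independent copies of $Y_i$, so Jensen's inequality and the triangle inequality yield
\[
E|G_i-EG_i|\le2k\,E|G_i(Y_i)-G_i(\tilde Y_i)| .\qedhere
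\]
\end{proof}

\subsection{Existence and uniqueness}

\begin{theorem}[Uniqueness under private information]\label{unique}
Let $\Sigma$ be positive definite and $0<\e\le1$. A Nash equilibrium exists. The processes $\xi_i-\xi_i(0)$ and the number $\sum_i\xi_i(0)$ are the same in all equilibria. Every moment of $\sup_t\xi_i(t)$ is bounded uniformly in $\e$.
\end{theorem}

\begin{proof}
Let $V_i$ be the process $V$ for $\GB^i$. By Lemma \ref{cap} with $s=0$, it suffices to maximize $\Psi$ over the profiles with $\xi_i(t)\le\max_{[0,t]}V_i$, and every equilibrium satisfies this bound. These profiles form a bounded convex set in $L^2$. It is closed, since an almost everywhere limit of such controls has an adapted, nondecreasing, right-continuous version. The continuous concave functional $\Psi$ attains its maximum there. This gives existence and the moment bounds.

Let $(\xi_i)$ and $(\xi_i')$ be equilibria, with sums $\xi$ and $\xi'$. Their midpoint also maximizes $\Psi$. Hence, almost everywhere, $X$ does not lie strictly between $\xi$ and $\xi'$. For $t>0$ the continuous map $\omega\mapsto X_t(\omega)$ is onto $(0,\infty)$, as linear paths show. Since $\check B$ has full support, the conditional law of $X_t$ given all signals charges every open subinterval of $(0,\infty)$. Therefore $\xi=\xi'$.

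By Lemma \ref{rigid}, each $d_i(t)=\xi_i(t)-\xi_i'(t)$ is deterministic. Suppose that some $d_i$ is not constant. After exchanging the equilibria if necessary, right-continuity gives $0<s<t<T$ with $a:=d_i(t)-d_i(s-)>0$. Then, by Lemma \ref{cap},
\[
\xi_i(s-)+a\le\xi_i(t)\le\xi_i(s-)\vee\max_{[s,t]}V_i\qquad\text{a.s.}
\]
But $\max_{[s,t]}V_i<a$ with positive probability, since this holds when $\hat B$ is near a steeply decreasing line. This is a contradiction.
\end{proof}

The numbers $\xi_i(0)$ are deterministic, and by Lemma \ref{pot} their sum can be redistributed freely. So the remaining indeterminacy cannot be removed.

\section{Optimality conditions under full information}

We use the standard reduction of irreversible investment to a family of optimal stopping problems; see \cite{BK,RS}. We need Lipschitz bounds for the free boundary. Such bounds are proved for other stopping problems in \cite{DS}. Our running payoff is discontinuous, and we give a direct argument.

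\subsection{The free boundary}

Suppose that the log demand equals $z$ at time $t$ and the capacity is frozen at $e^y$. Then $(Z_{t+s}-y)_{s\ge0}$ has the law of
\begin{equation}\label{U}
U_s=\sigma B_s-\tfrac12\sigma^2s+\log(e^u+kA_s),\qquad A_s=\int_0^se^{ba-\sigma B_a+\sigma^2a/2}da ,
\end{equation}
with parameters $u=z-y$ and $k=bxe^{bt-y}$. The drift of $U$ is $ke^{bs-U_s}-\sigma^2/2\ge-\sigma^2/2$. Put
\[
g(t,u)=r(t)-\pi(t)1_{\{u>0\}},\qquad v(t,z,y)=\sup_{\tau\le T-t}E\int_0^\tau g(t+s,U_s)\,ds ,
\]
where $\tau$ runs over stopping times. The function $v$ is nonnegative and nonincreasing in $z$. It is continuous, because $U$ spends no time at $0$, so that the integrand depends continuously on $(t,z,y)$ in $L^1$. Thus the first entry time into $\{v=0\}$ is optimal \cite[Section 2]{PS}. For $t<T$ define $\beta(t,y)$ by
\[
v(t,z,y)=0\iff z\ge\beta(t,y).
\]
Clearly $\beta(t,y)\ge y$. We write $\beta^\delta$ for the boundary when $r$ is replaced by $r+\delta$.

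Fix $y_*\in\RB$. In this subsection $y\ge y_*$, so $k$ is bounded, and constants may depend on $y_*$. They depend on $r$ only through its Lipschitz constant and lower bounds for $r$ and $\pi-r$.

Let $I$ be an interval of length $\eta$, and let $\psi''=1_I$ with $0\le\psi'\le\eta$. It\^o's formula for $\psi(U)$ and the lower bound on the drift give, for stopping times $\rho\le\tau\le T$,
\begin{equation}\label{occ}
E\int_\rho^\tau1_I(U_s)\,ds\le C\eta\,E\big[(U_\tau-U_\rho)^++\tau-\rho\big].
\end{equation}

\begin{lemma}\label{comp}
There are $c_1,C_1>0$ with the following property. Suppose that $t<T$ and $v(t,z,y)=0$, and let $\eta,\delta\ge0$ with $0<\eta+\delta\le c_1$. Let $\tilde U$ be the process \eqref{U} with parameters $\tilde u=u+C_1(\eta+\delta)$ and $\tilde k\ge ke^{-\eta}$. Then
\[
E\int_0^\tau\big[g(t+s,\tilde U_s)+\delta\big]ds\le0\qquad\text{for all }\tau\le T-t .
\]
\end{lemma}

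\begin{proof}
We have $u\ge0$. Let $H$ be the first time at which $U=-1$. On $[0,H\wedge T]$,
\[
m_s:=\frac{e^u}{e^u+kA_s}=\exp\Big(-\int_0^ske^{ba-U_a}da\Big)\ge c_2>0 .
\]
Concavity of the logarithm gives $\tilde U-U\ge m(\tilde u-u)-(1-m)\eta$. Hence $\tilde U\ge U-\eta$ always, and $\tilde U\ge U+\lambda$ up to time $H$, where $\lambda=(c_2C_1-1)(\eta+\delta)$. Our choice of constants will give $0<\lambda\le\frac12$. Put
\[
S=E\int_0^{\tau\wedge H}1_{\{-\lambda<U_s\le0\}}ds,\qquad G=E\int_0^\tau g(t+s,U_s)\,ds\le0 .
\]

Let $\varphi=0$ on $(-\infty,0]$, with $\varphi'(a)=a$ on $[0,\lambda]$ and $\varphi'(a)=\lambda e^{-2(a-\lambda)}$ for $a\ge\lambda$. The drift of $\varphi(-U)$ is at most $\frac12\sigma^2(\varphi''+\varphi')(-U)$. Now $\varphi''+\varphi'$ is at most $2$ on $(0,\lambda)$ and at most $-\lambda e^{-2}$ on $(\lambda,1]$. Also $\varphi\ge0$ and $\varphi(1)\ge\lambda e^{-2}/2$. Apply It\^o's formula up to $\tau\wedge H$, and bound the time after $H$ by $T$. We get
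\begin{equation}\label{low}
P(H<\tau)+E\int_0^\tau1_{\{U_s\le0\}}ds\le CS/\lambda .
\end{equation}

Since $g=r-\pi+\pi1_{\{u\le0\}}$, it follows that $E\tau\le C(-G+S/\lambda)$. By \eqref{occ}, the strong Markov property at $H$, and \eqref{low},
\[
E\int_{\tau\wedge H}^\tau1_{\{0<U_s\le\eta\}}ds\le C\eta\,P(H<\tau)\le C\eta S/\lambda .
\]
Comparing $\tilde U$ with $U$ before and after $H$, we obtain
\[
E\int_0^\tau\big[g(t+s,\tilde U_s)+\delta\big]ds\le(1-C\delta)G-\Big(\min\pi-C\,\frac{\eta+\delta}\lambda\Big)S ,
\]
where $C$ does not depend on $C_1$. Take $C_1$ large and then $c_1$ small.
\end{proof}

\begin{proposition}\label{bdry}
There are $C_0,C,\delta_0>0$, with $C_0$ independent of $y_*$, such that for $y\ge y_*$, $\eta\ge0$, $0\le t\le t+h<T$ and $|\delta|\le\delta_0$:
\begin{enumerate}
\item[(i)] $y<\beta(t,y)\le y+C_0$;
\item[(ii)] $\eta\le\beta(t,y+\eta)-\beta(t,y)\le C\eta$;
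\item[(iii)] $-Ch/(T-t-h)\le\beta(t+h,y)-\beta(t,y)\le Ch$;
\item[(iv)] $|\beta^\delta(t,y)-\beta(t,y)|\le C|\delta|$;
\item[(v)] $v(t,z,y)\le C(\beta(t,y)-z)^2$ for $z\le\beta(t,y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $u>0$. We have $U_s\ge U^0_s:=u+\sigma B_s-\sigma^2s/2$. If $H_0$ is the first zero of $U^0$, then
\[
E\int_0^\tau1_{\{U_s\le0\}}ds\le T\,P(H_0\le\tau)\le Tu^{-2}E(U^0_{\tau\wedge H_0}-u)^2\le Cu^{-2}E\tau .
\]
So $v=0$ when $u$ exceeds a constant $C_0$.

Now let $u=0$, and let $\tau_a$ be the first time at which $U=a>0$, capped at $T-t$. By \eqref{occ},
\[
v(t,y,y)\ge(\min r)E\tau_a-Ca(a+E\tau_a).
\]
As $a\to0$, the process $U_{a^2s}/a$ converges in law to $\sigma B_s$, whose passage time to $1$ has infinite mean. Hence $E\tau_a/a^2\to\infty$, and $v(t,y,y)>0$.

(ii) Passing from $(z+\eta,y+\eta)$ to $(z,y)$ preserves $u$ and does not decrease $k$, so it does not increase $v$. This gives the lower bound, for all real $y$. The upper bound follows from Lemma \ref{comp} with $\delta=0$. Here and below it suffices to treat small increments and add them up.

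(iii) We have $|g(t+h+s,\cdot)-g(t+s,\cdot)|\le Ch$, and passing from $t$ to $t+h$ multiplies $k$ by $e^{bh}$. The upper bound follows from Lemma \ref{comp} with $\eta=0$ and $\delta=Ch$. For the lower bound, let $\tau\le T-t$ and $\tau'=\tau\wedge(T-t-h)$. Then $\tau-\tau'\le h\tau'/(T-t-h)$, so
\[
\int_0^\tau g(t+s,\tilde U_s)\,ds\le\int_0^{\tau'}\Big[g(t+h+s,\tilde U_s)+\frac{Ch}{T-t-h}\Big]ds .
\]
Apply the lemma at time $t+h$, with $\eta=bh$ and $\delta=Ch/(T-t-h)$.

(iv) The boundary is nondecreasing in $r$. Apply the lemma with $\eta=0$ to the smaller of the two costs.

(v) Let $d=\beta(t,y)-z$, and let $\tau$ be the optimal entry time. By (ii), $v(t,z,y-d)=0$. Hence, by \eqref{occ},
\[
v(t,z,y)\le CE\int_0^\tau1_{\{-d<U_s\le0\}}ds\le Cd\,E\big[(U_\tau-u)^++\tau\big].
\]
By (iii), $U_s-u\le d+Cs$ for $s\le\tau$. So $\sigma B_s-C's\le d$ for $s\le\tau$, with $C'=C+\sigma^2/2$. The first passage law of Brownian motion with drift gives $P(\tau>s)\le Cd/\sqrt s$ for $s\le T$. Thus $E\tau\le Cd$, and (v) follows.
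\end{proof}

\subsection{The equilibria and the loss from a deviation}

Since $y_*$ was arbitrary, $\beta$ is locally Lipschitz on $[0,T)\times\RB$. The inverse $\ell(t,\cdot)$ of $\beta(t,\cdot)$ is $1$-Lipschitz, $\ell$ is continuous, and $z-C_0\le\ell(t,z)<z$. Define
\begin{equation}\label{F}
M_t(\omega)=\max_{s\le t}\ell(s,Z_s(\omega)),\qquad F_t(\omega)=e^{M_t(\omega)} .
\end{equation}
Both extend continuously to $t=T$. Without an argument they are evaluated at $B$. By \eqref{Zlip},
\begin{equation}\label{Mlip}
|M_t(\omega)-M_t(\omega')|\le2\sigma|\omega-\omega'|_\infty .
\end{equation}
For every path and $t<T$ we have $Z_t\le\beta(t,M_t)$, with equality on the support of $dF$, which includes $t=0$. The variable $F_T$ has all moments. We enlarge $C_0$ so that it serves for all costs $r+\delta$ with $|\delta|\le\delta_0$, and from now on take $y_*=\log x-C_0$. Then $M\ge y_*$.

Put
\[
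\LC(\xi)=\Psi(F)-\Psi(\xi),\qquad p_t=v(t,Z_t,M_t),
\]
and, for a time interval $J$,
\[
R_J(\xi)=\int_J\pi\,|X-\xi|\,1_{\{X\text{ lies between }F\text{ and }\xi\}}\,dt,\qquad R=R_{[0,T)} .
\]

\begin{theorem}[The full information game]\label{full}
When all firms have the filtration $\FB$, the Nash equilibria are exactly the admissible profiles with sum $F$. Moreover, for $\xi\in\AC(\FB)$ and $0<\delta\le\delta_0$,
\begin{gather}
\delta\,\big\|(|\xi-F|-C\delta F)^+\big\|_1\le2\LC(\xi),\label{growth}\\
\LC(\xi)=E\,R(\xi)+E\int p\,d\xi .\label{loss}
\end{gather}
\end{theorem}

\begin{proof}
Let $\tau_y=\inf\{t:\xi(t)\ge e^y\}\wedge T$. By Fubini's theorem,
\[
\Psi(\xi)=-\int_\RB e^y\,E\int_{\tau_y}^Tg(t,Z_t-y)\,dt\,dy .
\]
For $\xi=F$, each $\tau_y$ is the optimal entry time for $v(0,\log x,y)$. Hence $F$ maximizes $\Psi$ over $\AC(\FB)$.

Let $\Psi^\delta$ and $F^\delta$ correspond to the cost $r+\delta$. By (ii) and (iv), $|F^\delta-F|\le C|\delta|F$. We have
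\[
\Psi^\delta(\xi\vee F^\delta)+\Psi^\delta(\xi\wedge F^\delta)=\Psi^\delta(\xi)+\Psi^\delta(F^\delta).
\]
Since $F^\delta$ is optimal, each term on the left is at least $\Psi^\delta(\xi)$. Using this for $\delta$ and $-\delta$, we find
\begin{align*}
\delta\|(F^\delta-\xi)^+\|_1&\le\Psi(\xi\vee F^\delta)-\Psi(\xi)\le\LC(\xi),\\
\delta\|(\xi-F^{-\delta})^+\|_1&\le\Psi(\xi\wedge F^{-\delta})-\Psi(\xi)\le\LC(\xi).
\end{align*}
This proves \eqref{growth}. In particular $F$ is the only maximizer, and Lemma \ref{pot} gives the first assertion.

Let $\tilde p_t=E[\int_t^Tg(s,Z_s-M_s)ds\mid\FC_t]$, a continuous process with $\tilde p_T=0$. By Fubini's theorem and optional projection,
\[
E\int_0^Tg(t,Z_t-M_t)\,\xi(t)\,dt=E\int\tilde p\,d\xi .
\]
By \eqref{der} and the optimality of $F$, this is smallest for $\xi=F$. Taking $\xi=0$, $\xi=2F$, and $\xi=F+1_A1_{[t,T)}$ with $A\in\FC_t$, we get $E\int\tilde p\,dF=0$ and $\tilde p\ge0$. So $\tilde p$ vanishes on the support of $dF$.

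Fix $t$. Let $\tau_1=\inf\{s\ge t:Z_s\ge\beta(s,M_t)\}\wedge T$ and $\tau_2=\inf\{s\ge t:M_s>M_t\}\wedge T$. For $j=1,2$, the process $M$ is constant on $[t,\tau_j]$, so
\[
\tilde p_t=E\Big[\int_t^{\tau_j}g(s,Z_s-M_t)\,ds+\tilde p_{\tau_j}\Bigm|\FC_t\Big].
\]
Since $\tau_1$ is optimal, $\tilde p_t\ge p_t$. Since $\tilde p_{\tau_2}=0$, also $\tilde p_t\le p_t$. Finally, the integrand of $R(\xi)$ equals
\[
\pi\big[\min(X,F)-\min(X,\xi)+1_{\{X>F\}}(\xi-F)\big],
\]
and \eqref{loss} follows.
\end{proof}

\begin{remark}
Theorem \ref{full} confirms the non-uniqueness found in \cite[Theorem 6.3(iii)]{HOS}, but with a different total. There the total is the running maximum of $X$, whereas $F_t<\max_{[0,t]}X$ for $t<T$. The variational inequalities used there contain the marginal revenue at time $t$, while \eqref{der} leads to its conditional integral over $[t,T]$. We do not use those inequalities.
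\end{remark}

\section{The loss caused by a small noise}

The first term in \eqref{loss} is the cost of holding the wrong capacity. The second is the cost of investing at the wrong time. We now study both for controls within distance of order $\e$ from $F$.

\subsection{A derivative and a local time weight}

For $h\in L^2[0,T]$ we write $|h|$ for its norm, and $W'(h)=\int_0^Th\,dW'$ for a Brownian motion $W'$. If $W'$ is independent of $B$, then $h$ may depend on the whole path of $B$. Let $D$ be the Malliavin derivative with respect to $B$, with domain $\mathbb D^{1,2}$; see \cite[Section 1.2]{N}.

\begin{lemma}\label{diff}
We have $F_t\in\mathbb D^{1,2}$ and $|DF_t|\le CF_t$. If $W'$ is a linear combination of $W_1,\dots,W_n$, then for every $q<\infty$
\[
\big\|\e^{-1}(F(B+\e W')-F)-W'(DF)\big\|_q\to0 .
\]
\end{lemma}

\begin{proof}
Write $W'=sB'$ with $B'$ standard, and let $B^\alpha=B\cos\alpha+B'\sin\alpha$. If $G$ has Wiener chaos components $G_k$, then
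\[
E|G(B^\alpha)-G(B)|^2=2\sum_k(1-\cos^k\alpha)\,EG_k^2 .
\]
For $G=F_t$ the left side is $O(\alpha^2)$ by \eqref{Mlip}. Fatou's lemma gives $\sum k\,EG_k^2<\infty$, that is, $F_t\in\mathbb D^{1,2}$.

Since $2(1-\cos^k\alpha)\le k\alpha^2$, the maps $G\mapsto(G(B^\alpha)-G(B))/\alpha$ are uniformly bounded from $\mathbb D^{1,2}$ to $L^2(P)$. They converge to $B'(DG)$ on polynomials, and hence on $\mathbb D^{1,2}$. If $\tan\alpha=\e s$, then $F_t(B^\alpha)-F_t(B+\e W')=O(\e^2)$ in $L^2(P)$ by \eqref{Mlip}. This gives the convergence in $L^2(P)$ for each $t$.

The difference quotients are bounded by $N'e^{\e N'}F_t$, where $N'=2\sigma|W'|_\infty$. This yields convergence in every $L^q$, and $|W'(DF_t)|\le N'F_t$. Taking second moments given $B$, we get $|DF_t|\le CF_t$.
\end{proof}

We put
\[
\Gamma_t=\bar W(DF_t).
\]
This process is adapted, belongs to every $L^q$, and satisfies $E[\Gamma_t^2\mid B]=\kappa|DF_t|^2$.

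Consider the random open set
\[
\OC=\{t\in(0,T):p_t>0\}=\{t\in(0,T):Z_t<\beta(t,M_t)\}.
\]
The process $\beta(t,M_t)$ is continuous and of locally finite variation, so $\OC$ has full Lebesgue measure by the occupation formula. On each component $I$ of $\OC$, the process $F$ equals a constant $F_I$. Let $L^a_t$, $a>0$, be the jointly continuous occupation density of $X$ with respect to time \cite[Chapter VI]{RY}. For an interval $J\subset I$ and $t\in I$, define
\[
\Lambda(J)=\int_J\pi(s)\,d_sL_s^{F_I},\qquad w_t=\frac{\Lambda(I)}{|I|}.
\]
The weight $w$ is a function of the whole path of $B$. It satisfies
\begin{equation}\label{wpos}
E[w_t\wedge1\mid\FC_t]>0\qquad\text{almost everywhere.}
\end{equation}
Indeed, if $t\in\OC$, then both $Z_t$ and $M_t$ are strictly below $\beta(t,M_t)$. With positive conditional probability, $Z$ crosses the level $M_t$ before it reaches the continuous curve $\beta(\cdot,M_t)$. It then accumulates positive local time at that level.

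The constant that governs the loss is
\begin{equation}\label{K}
K=\frac12E\int_0^Tw_t\,|DF_t|^2dt,\qquad\text{so that}\qquad\kappa K=\frac12E\int_0^Tw\,\Gamma^2dt .
\end{equation}
It does not depend on $\Sigma$. For $t>0$ the variable $F_t$ is not constant, and $DF_t$ is $\FC_t$-measurable. Hence $K>0$ by \eqref{wpos}. Its finiteness is proved in Theorem \ref{pool}.

\begin{lemma}\label{path}
The following holds for almost every path of $B$. Let $\xi^\e$ be nondecreasing functions with $\e^{-1}\int p\,d\xi^\e\to0$ along a sequence $\e\to0$. Suppose that $(\xi^\e-F)/\e$ tends to $a\in[-\infty,\infty]$ at one point of a component $I$. Then it tends to $a$ locally uniformly on $I$, and for every compact interval $J\subset I$
\[
\liminf\e^{-2}R_J(\xi^\e)\ge\tfrac12a^2\Lambda(J),
\]
where $\infty\cdot0=0$. If $a$ is finite, the limit exists and equality holds.
\end{lemma}

\begin{proof}
On $J$ the function $p$ is bounded away from zero, so the oscillation of $\xi^\e$ on $J$ is $o(\e)$. This gives the first assertion. For finite $a$, the occupation formula and the continuity of $L$ give
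\[
\e^{-2}R_J(F_I+\e a)\to\tfrac12a^2\Lambda(J).
\]
The integrand of $R_J$ increases as $\xi$ moves away from $F$ on either side. The rest follows by comparison with constants.
\end{proof}

\subsection{The upper bound}

We test two simple rules. In the first, $F$ is applied to the pooled signal. In the second, each firm treats its own signal as exact and builds the fraction $\theta_i$ of the resulting capacity.

\begin{proposition}\label{upper}
Let $\zeta^\e=F(\bar Y)$. Alternatively, suppose that all $\theta_i\ge0$ and let $\zeta^\e=\sum_i\theta_iF(Y_i)$. In both cases $\LC(\zeta^\e)=O(\e^2)$, and
\[
\limsup_{\e\to0}\e^{-2}\LC(\zeta^\e)\le\kappa K .
\]
\end{proposition}

\begin{proof}
Let $N=2\sigma\max(|W_1|_\infty,\dots,|W_n|_\infty,|\bar W|_\infty)$. It is independent of $B$ and has all exponential moments.

\emph{Step 1: the cost of mistiming.} Let $W'$ be one of $W_1,\dots,W_n,\bar W$, and let $Z',M',F'$ be evaluated at $B+\e W'$. We show that
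\begin{equation}\label{timing}
\e^{-2}\int p\,dF'\to0\qquad\text{a.s.\ and in }L^1(P).
\end{equation}
Put $d_t=\beta(t,M_t)-Z_t\ge0$. On the support of $dF'$ we have $Z_t'=\beta(t,M_t')$. There $d_t\le C\e N$, by \eqref{Zlip}, \eqref{Mlip} and Proposition \ref{bdry}(ii). By Proposition \ref{bdry}(v),
\begin{equation}\label{pd}
p_t\le C\e N\,d_t\le C\e^2N^2\qquad\text{on the support of }dF'.
\end{equation}
So the variables in \eqref{timing} are dominated by $CN^2e^NF_T$. The upper limit of the contribution of $(t_0,T)$ is at most $CN^2(F_T-F_{t_0})$. It therefore suffices to prove, for fixed $t_0<T$ and a fixed sample point, that $\e^{-1}\int_{[0,t_0]}d_t\,dF'_t\to0$. In the rest of this step, constants may depend on $t_0$ and the sample point.

We have $d=0$ outside $\OC$. Let $t\le t_0$ lie in the support of $dF'$ and in a component $I$ with left endpoint $s$. Then $Z_s=\beta(s,M_t)$ and $Z_s'\le\beta(s,M_t')$. Proposition \ref{bdry}(iii) gives
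\[
d_t\le Z_s-Z_t+C|I|,\qquad Z_s'-Z_t'\le C|I| .
\]
By \eqref{Z}, the function $Z'-Z-\e\sigma W'$ is Lipschitz in time, uniformly in $\e$. Hence $d_t\le C|I|+\e\sigma\operatorname{osc}_IW'$. Since also $d_t\le C\e$, we have
\[
d_t\le C(|I|\wedge\e)+\e\sigma\operatorname{osc}_IW' .
\]
The increment $F'(I)$ of $F'$ over $I$ is at most $C\e$, because $F$ is constant on $I$. Therefore
\[
\e^{-1}\int_{[0,t_0]}d_t\,dF'_t\le C\sum_I(|I|\wedge\e)+\sigma\sum_IF'(I)\operatorname{osc}_IW' .
\]
The first sum tends to zero, since $\sum|I|\le T$. In the second sum, the finitely many components with $|I|>h$ contribute $O(\e)$. The others contribute at most $F_T'$ times the modulus of continuity of $W'$ at $h$. Letting $\e\to0$ and then $h\to0$ proves \eqref{timing}. By linearity, \eqref{timing} also holds with $\zeta^\e$ in place of $F'$.

\emph{Step 2: uniform integrability.} We have $e^{-\e N}F\le\zeta^\e\le e^{\e N}F$. So the integrand of $R(\zeta^\e)$ is at most
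\[
C\e Ne^NF_T\,1_{\{|Z-M|\le\e N\}} .
\]
Apply It\^o's formula to $\psi(Z-M)$, where $\psi''=1_{[-h,h]}$ and $0\le\psi'\le2h$. This gives
\[
\int_{t_0}^T1_{\{|Z-M|\le h\}}dt\le Ch\big(|Z_T-Z_{t_0}|+M_T-M_{t_0}+T-t_0\big)+C\Big|\int_{t_0}^T\psi'(Z-M)\,dB\Big| .
\]
The $L^4(P)$ norm of the right side is at most $h\rho(t_0)$, where $\rho$ is bounded, independent of $h$, and tends to $0$ as $t_0\to T$. Condition on $W$, take $h=\e N$, and use the Cauchy--Schwarz inequality. We obtain
\begin{equation}\label{ui}
E\big[(\e^{-2}R_{[t_0,T)}(\zeta^\e))^2\big]\le C\rho(t_0)^2,\qquad0\le t_0<T .
\end{equation}
With Step 1 and \eqref{loss}, this shows that $\LC(\zeta^\e)=O(\e^2)$.

\emph{Step 3: the limit.} By Lemma \ref{diff}, every sequence $\e\to0$ has a subsequence along which $(\zeta^\e-F)/\e\to\Gamma$ almost everywhere. Fix $t_0<T$. On $[0,t_0]\setminus\OC$ we have $Z_t-M_t=\beta(t,M_t)-M_t$, which is bounded away from zero by Proposition \ref{bdry}(i). So for a small random $h>0$ the set $\{t\le t_0:|Z_t-M_t|\le h\}$ is a compact subset of $\OC$. It is covered by finitely many compact intervals in distinct components. Lemma \ref{path} gives
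\[
\limsup\e^{-2}R_{[0,t_0]}(\zeta^\e)\le\frac12\int_0^Tw\,\Gamma^2dt\qquad\text{a.s.}
\]
By \eqref{ui} we may take expectations and then let $t_0\to T$.
\end{proof}

\subsection{A lower bound of Cram\'er--Rao type}

\begin{proposition}\label{lower}
Along a sequence $\e\to0$, let $\xi^\e\in\AC(\bar\GB)$ be bounded in every $L^q$, $q<\infty$, with $\LC(\xi^\e)=O(\e^2)$. Then
\[
\liminf\e^{-2}\LC(\xi^\e)\ge\kappa K .
\]
If $\e^{-2}\LC(\xi^\e)\to\kappa K$, then $\Delta^\e:=(\xi^\e-F)/\e$ converges to $\Gamma$ in $L^1$.
\end{proposition}

\begin{proof}
\emph{Step 1: $\Delta^\e$ is bounded in $L^{3/2}$.} Let $\nu=dt\otimes P$ and $Q=|\Delta^\e|/F$. Use \eqref{growth} with $\delta=a\e$, and recall that $F\ge e^{y_*}$. With $C_2$ the constant in \eqref{growth}, we get
\[
\nu(Q>2C_2a)\le Ca^{-2}\qquad\text{for }0<a\le\delta_0/\e .
\]
For $a>\delta_0/\e$, this estimate at $\delta_0/\e$ and the bound on $\xi^\e$ in $L^{18}$ give
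\[
\nu(Q>2C_2a)\le C\min\big(\e^2,(\e a)^{-18}\big)\le C(\e^2)^{9/10}(\e a)^{-18/10}=Ca^{-9/5}.
\]
So $Q$ is bounded in $L^{7/4}$. The claim follows from H\"older's inequality.

\emph{Step 2: orthogonality.} Let $h\in L^2[0,T]$, and let $\phi$ be a smooth cylindrical function of $B$, bounded together with its derivatives. Add $a\int_0^\cdot h$ to $B$, and subtract $a\e^{-1}\int_0^\cdot h$ from every $W_i$. This leaves all signals unchanged. Differentiate the Cameron--Martin formula at $a=0$, and note that $\one^\top\Sigma^{-1}W=\bar W/\kappa$. For every function $G\in L^{3/2}(P)$ of the signals we obtain
\begin{equation}\label{score}
E[G\,\phi\,\bar W(h)]=\e\kappa\,E\big[G\,(\phi B(h)-\langle D\phi,h\rangle)\big].
\end{equation}
Apply this to $G_t=(\xi^\e(t)-F_t(\bar Y))/\e$. This process is bounded in $L^{3/2}$, and by Lemma \ref{diff} it differs from $\Delta^\e-\Gamma$ by $o(1)$ in that space. Hence
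\[
E\int_0^T(\Delta^\e_t-\Gamma_t)\,\bar W(u_t)\,dt\to0
\]
for $u_t=f(t)\phi h$ with $f$ bounded. Such processes span a dense subspace of the $L^3$ space of $L^2[0,T]$-valued functions of $(t,B)$. Moreover $\|\bar W(u)\|_3=c\,\|\,|u|\,\|_3$. So the limit holds for all $u$ in that space. Taking $u=(w\wedge j)DF$ with $j\ge1$, we get
\begin{equation}\label{orth}
E\int_0^T(w\wedge j)\,\Gamma\,(\Delta^\e-\Gamma)\,dt\to0 .
\end{equation}

\emph{Step 3: the quadratic term.} We claim that
\begin{equation}\label{key}
\liminf\Big\{2\e^{-2}\LC(\xi^\e)-E\int_0^T(w\wedge1)\big(|\Delta^\e-\Gamma|\wedge1\big)^2dt\Big\}\ge2\kappa K .
\end{equation}
Pass to a subsequence attaining this lower limit. By \eqref{loss}, we may also assume that $\e^{-1}\int p\,d\xi^\e\to0$ a.s. Then, for $j,m\ge1$,
\begin{equation}\label{fatou}
\liminf\Big\{2\e^{-2}R(\xi^\e)-\int_0^T(w\wedge j)\big(|\Delta^\e|\wedge m\big)^2dt\Big\}\ge0\qquad\text{a.s.}
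\end{equation}
To see this, fix a sample point and take a further subsequence attaining the lower limit in \eqref{fatou}. By a diagonal argument and Lemma \ref{path}, we may assume that $\Delta^\e$ tends to some $a_I\in[-\infty,\infty]$ on each component $I$. The lower limit of the first term is then at least $\sum a_I^2\Lambda(I)$. The second term converges by bounded convergence, and its limit is at most this sum.

The expression in \eqref{fatou} is at least $-Tjm^2$, so Fatou's lemma applies to it. For real numbers $\Delta,\Gamma$ we have
\[
(|\Delta|\wedge m)^2\ge\Gamma^2+2\Gamma(\Delta-\Gamma)+(|\Delta-\Gamma|\wedge1)^2-(2|\Gamma\Delta|+1)1_{\{|\Delta|>m\}} .
\]
Multiply by $w\wedge j$ and integrate. The second term on the right vanishes in the limit by \eqref{orth}. By Step 1 and H\"older's inequality, the integral of the last term tends to zero as $m\to\infty$, uniformly in $\e$. Since $\LC\ge ER$, the left side of \eqref{key} is at least $E\int(w\wedge j)\Gamma^2dt$. Letting $j\to\infty$ proves \eqref{key}, and with it the first assertion.

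Suppose now that $\e^{-2}\LC(\xi^\e)\to\kappa K$. Then the integral in \eqref{key} tends to zero. Since $\Delta^\e-\Gamma$ is adapted, we may replace $w_t\wedge1$ in it by the positive weight \eqref{wpos}. So $\Delta^\e\to\Gamma$ in measure, and by Step 1 also in $L^1$.
\end{proof}

\section{Applications}

In this section $(\xi_1^\e,\dots,\xi_n^\e)$ is any Nash equilibrium of the game with private signals, and $\xi^\e$ is its sum. We first show what equality in the lower bound means for the individual firms.

\begin{lemma}\label{shares}
Suppose that $\e^{-2}\LC(\xi^\e)\to\kappa K<\infty$ along a sequence $\e\to0$. Then all $\theta_i\ge0$. Along a subsequence, $\xi_i^\e\to\theta_iF+e_i$ in $L^1$ and almost everywhere, where the $e_i$ are constants with sum zero.
\end{lemma}

\begin{proof}
By Theorem \ref{unique} and Proposition \ref{lower}, $(\xi^\e-F)/\e\to\Gamma$ in $L^1$. By Lemma \ref{diff}, $(\sum\theta_iF(Y_i)-F)/\e$ has the same limit, whatever the signs of the $\theta_i$. Hence
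\[
\Big\|\sum_i\big(\xi_i^\e-\theta_iF(Y_i)\big)\Big\|_1=o(\e).
\]
The $i$th summand is a function of $Y_i$. Apply Lemma \ref{rigid} at each time and integrate. Since $F(Y_i)\to F$ in $L^1$, we find
\[
\big\|\xi_i^\e-E\xi_i^\e-\theta_i(F-EF)\big\|_1\to0 .
\]
The functions $t\mapsto E\xi_i^\e(t)$ are nondecreasing and uniformly bounded. By Helly's theorem, along a subsequence $\xi_i^\e\to\theta_iF+e_i$ in $L^1$ and almost everywhere, with deterministic functions $e_i$. Their sum is zero, because $\xi^\e\to F$.

Monotonicity passes to the limit. So for almost all $0<s<t<T$,
\[
\theta_i(F_t-F_s)+e_i(t)-e_i(s)\ge0\qquad\text{a.s.}
\]
The variable $F_t-F_s$ is unbounded, since $F_t\ge e^{-C_0}X_t$. Therefore $\theta_i\ge0$. It also vanishes with positive probability, since on $\{s\in\OC\}$ the process $Z$ can stay below $\beta(\cdot,M_s)$ until time $t$. Therefore each $e_i$ is nondecreasing outside a null set. As their sum is zero, each is constant.
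\end{proof}

\subsection{The value of pooling the signals}

Let $\bar\xi^\e$ maximize $\Psi$ over $\AC(\bar\GB)$. By Lemma \ref{pot}, it is the total equilibrium capacity when all signals are public. It exists and is bounded in every $L^q$, by the first paragraph of the proof of Theorem \ref{unique}.

\begin{theorem}[Second order efficiency]\label{pool}
Let $\Sigma$ be positive definite, with $\kappa,\theta$ given by \eqref{theta}. The constant $K$ in \eqref{K} satisfies $0<K<\infty$, and
\[
\Psi(\bar\xi^\e)=\Psi(F)-\kappa K\e^2+o(\e^2).
\]
\begin{enumerate}
\item[(i)] If all $\theta_i\ge0$, then $\Psi(\bar\xi^\e)-\Psi(\xi^\e)=o(\e^2)$ and $\|\bar\xi^\e-\xi^\e\|_1=o(\e)$.
\item[(ii)] If some $\theta_i<0$, then $\liminf_{\e\to0}\e^{-2}\big[\Psi(\bar\xi^\e)-\Psi(\xi^\e)\big]>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\LC(\bar\xi^\e)\le\LC(F(\bar Y))=O(\e^2)$. Propositions \ref{upper} and \ref{lower} give $K<\infty$ and the expansion.

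In case (i), the controls $\theta_iF(Y_i)$ are admissible. So $\LC(\xi^\e)\le\LC(\sum\theta_iF(Y_i))$ by Lemma \ref{pot}. The same two propositions give $\e^{-2}\LC(\xi^\e)\to\kappa K$. They also show that $(\xi^\e-F)/\e$ and $(\bar\xi^\e-F)/\e$ both tend to $\Gamma$ in $L^1$.

In case (ii), recall that $\Psi(\bar\xi^\e)\ge\Psi(\xi^\e)$. If the assertion failed, we would have $\e^{-2}\LC(\xi^\e)\to\kappa K$ along a sequence. This contradicts Lemma \ref{shares}.
\end{proof}

In the one-period team of Section 2.2, a negative weight causes no loss. The loss in (ii) is due to irreversibility: a firm with negative weight would have to reduce its capacity when its signal improves.

\subsection{Return to the capacity game}

\begin{theorem}[Selection of the shares]\label{select}
Under the assumptions of Section 2.1, let $\Sigma$ be positive definite and suppose that $\theta=\kappa\Sigma^{-1}\one$ has nonnegative entries. Then, for any choice of Nash equilibria, all $0<t_1<t_2<T$, all $1\le q<\infty$ and every $i$,
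\[
\lim_{\e\to0}E\Big[\sup_{t_1\le t\le t_2}\big|\xi_i^\e(t)-\xi_i^\e(t_1)-\theta_i(F_t-F_{t_1})\big|^q\Big]=0 .
\]
The condition on $\theta$ holds in particular for independent errors, $\Sigma=\operatorname{diag}(s_1^2,\dots,s_n^2)$, and then $\theta_i=s_i^{-2}/\sum_js_j^{-2}$.
\end{theorem}

\begin{proof}
By Theorem \ref{pool}(i) and Lemma \ref{shares}, every sequence $\e\to0$ has a subsequence along which $\xi_i^\e\to\theta_iF+e_i$ almost everywhere, with $e_i$ constant. The paths are monotone and the limit is continuous. So the convergence is a.s.\ uniform on $[t_1,t_2]$. The constant $e_i$ cancels in the increments, and the moment bounds of Theorem \ref{unique} give convergence in $L^q(P)$.
\end{proof}

This answers the question in the introduction. Of the equilibria $d\xi_i=a_i(t)\,dF$, independent errors of the form considered here leave only those whose shares are deterministic and constant after time zero. Every strictly positive vector of shares arises, by taking $s_i^2=1/\theta_i$. The firms all receive the same revenue, and in the limit firm $i$ pays
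\[
\theta_i\,E\int_0^Tr(t)(F_t-F_0)\,dt
\]
for the capacity added after time zero. So the best informed firm pays the most.

\begin{remark}
When some $\theta_i$ is negative, Theorems \ref{unique} and \ref{pool}(ii) apply, but we have not identified the limit of the equilibria. For two firms, this is the case $\Sigma_{12}>\min(\Sigma_{11},\Sigma_{22})$.
\end{remark}

\end{document}
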